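\documentclass{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\newtheorem*{thmD}{Theorem D}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{On the probability of the reversal bias of the\\ Minimax social choice correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how often the Minimax social choice correspondence selects the same alternative at a preference profile and at its reversal, when $h$ voters rank $n$ alternatives independently and uniformly at random and $n\to\infty$. We prove that the probability is $n^{-41+o(1)}$ if $h/\log n\to\infty$, while it is $n^{-1+o(1)}$ if $h\to\infty$ and $h/\log n\to0$. Both results hold for each of the three types of reversal bias defined by Bubboloni and Gori. For fixed $h$ the three types have different orders of magnitude, and we find them together with the leading constants. We also prove that, if $h/\log n\to\infty$, a Condorcet loser is selected with probability $n^{-200/3+o(1)}$.
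\end{abstract}

\vspace{4mm}

\noindent \textbf{Keywords:} reversal bias; Minimax social choice correspondence; Condorcet loser; impartial culture; large deviations.

\vspace{2mm}

\noindent \textbf{JEL classification:} D71.

\noindent \textbf{MSC classification:} 91B14, 60F10, 05C20.

\section{Introduction}

Suppose that each of the $h\ge2$ members of a committee ranks $n\ge2$ alternatives, and that the committee adopts those alternatives whose worst result in a pairwise contest is best. That procedure is the Minimax social choice correspondence ({\sc scc}). One of its defects is that turning every ranking upside down may leave the winner unchanged. For instance, let the rankings of four members be the columns of the matrix
\[
\left[
\begin{array}{cccc}
5&5&3&4\\
1&2&4&1\\
2&3&1&2\\
3&4&2&3\\
4&1&5&5
\end{array}
\right].
\]
Alternative $5$ ties all its contests, while each of the others wins one contest and loses one by three votes to one. Thus $5$ is the only winner, whether the columns are read downwards or upwards.

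Building on Saari (1994) and Saari and Barney (2003), Bubboloni and Gori (2016) distinguish three types of this reversal bias. In each of them the outcomes at a profile and at its reversal intersect. Type 1 requires both outcomes to be singletons, type 2 requires the first one to be a singleton, and type 3 only requires the first one to exclude some alternative. Those authors find all the pairs $(h,n)$ for which each type can occur. In particular, when $n\ge6$, type 1 can occur exactly for $h\ge4$, type 2 exactly for $h\ge3$, and type 3 for all $h\ge2$.

Their classification does not distinguish among the pairs $(h,n)$ for which the bias is possible. We ask how the \emph{proportion} of biased profiles depends on the size of the committee when the alternatives are many. Let $P_j(h,n)$ be the probability of the bias of type $j$ under impartial culture, that is, when all profiles are equally likely. Our main result\footnote{Theorems A to D are collected in Theorem \ref{main}.} concerns large committees.

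\begin{thmA}
If $n\to\infty$ and $h/\log n\to\infty$, then $P_j(h,n)=n^{-41+o(1)}$ for every $j\in\{1,2,3\}$.
\end{thmA}

No upper bound on $h$ is needed, so the theorem covers the usual limit in which $h$ tends to infinity first. The exponent has the following origin. The majority margin of one alternative over another is the difference of their strengths plus an interaction term. In suitable units, each strength and each interaction reaches a value $b$ with probability about $n^{-2b^2}$. The bias can be produced by seven alternatives. One of them, the winner, has average strength. Three strong alternatives form a majority cycle, and the strongest of them heavily defeats all the $n-7$ ordinary alternatives. Three weak alternatives do the same in the reversed profile. The squares of the required strengths and interactions add up to $24$, and there are about $n^7$ choices for the seven alternatives, which gives $n^{7-48}$. Most of the work consists in proving that no other arrangement has a better exponent.

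Smaller committees behave very differently.

\begin{thmB}
If $h,n\to\infty$ and $h/\log n\to0$, then $P_j(h,n)=n^{-1+o(1)}$ for every $j\in\{1,2,3\}$.
\end{thmB}

Thus the exponent passes from $1$ to $41$ when the number of individuals crosses the scale $\log n$. For a committee of fixed size the three types separate.

\begin{thmC}
Let $h$ be fixed and $n\to\infty$. There are explicit positive constants $c_j(h)$ such that
\[
\begin{array}{ll}
P_1(h,n)\sim c_1(h)\, n^{-1-\frac{1}{\lfloor h/2\rfloor-1}-\frac{1}{\lceil h/2\rceil-1}}&\mbox{if }h\ge4,\\[1mm]
P_2(h,n)\sim c_2(h)\, n^{-1-\frac1{h-2}}&\mbox{if }h\ge3,\\[1mm]
P_3(h,n)\sim c_3(h)\, n^{-1}(\log n)^{h-2}&\mbox{if }h\ge2.
\end{array}
\]
\end{thmC}

For instance, $P_1(4,n)\sim6n^{-3}$. The denominators in the exponents vanish exactly at those values of $h$ for which Bubboloni and Gori prove immunity for all $n$.

Bubboloni and Gori also relate the reversal bias to the selection of a Condorcet loser, an alternative that loses all its contests. Such an alternative is the only winner at the reversed profile, so selecting it is an extreme form of the bias. Our method shows that this form is much rarer.

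\begin{thmD}
If $n\to\infty$ and $h/\log n\to\infty$, then under impartial culture the Minimax {\sc scc} selects a Condorcet loser with probability $n^{-200/3+o(1)}$.
\end{thmD}

Earlier work on the likelihood of these paradoxes keeps the number of alternatives fixed. Belayadi and Mbih (2021) study failures of reversal symmetry for scoring rules and their runoff versions. Brandt, Geist and Strobel (2016) study the selection of a Condorcet loser by Minimax and other Condorcet methods, through exact computations for four alternatives, simulations and real data, and find it to be very rare. Harrison-Trainor (2020) proves that, for fixed $n$, every strict ordering of the margins of a tournament keeps a positive probability as $h\to\infty$, and deduces that so does the selection of a Condorcet loser by Minimax. The same reasoning applies to the reversal bias for $n\ge4$, but it gives no rate in $n$. We know of no earlier determination of such a rate for either paradox.

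Results for many alternatives are available for other questions, such as the existence of a Condorcet winner (May, 1971; Sauermann, 2022) and the size of the Smith set (Berchenko and Liu, 2026). Our proof of Theorem C adapts Sauermann's reduction to integrals of elementary symmetric polynomials. The formula for type 3 is essentially a count of the isolated elements of the random orders of Winkler (1985), and we claim no novelty for that count. The splitting of margins into strengths and interactions is the decomposition of Hoeffding (1948). It is closely related to Harrison-Trainor's splitting of margin graphs into cuts and cycles.

We close with two limitations. The terms $o(1)$ are not quantified, so Theorems A, B and D should not be used as numerical estimates for small $n$. Moreover, we do not treat the case where $h$ is proportional to $\log n$. Describing the passage from $1$ to $41$ in that range remains an open problem.

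\section{Preliminary definitions}

Let $N=\{1,\ldots,n\}$ and $H=\{1,\ldots,h\}$, with $n,h\ge2$, be the sets of alternatives and individuals. A \emph{preference profile} $p$ assigns to each $i\in H$ a linear order $p_i$ on $N$, and $x>_{p_i}y$ means that $i$ prefers $x$ to $y$. The \emph{reversal} $p^r$ is obtained by inverting all the orders. The \emph{score} of $x\in N$ and the outcome of the Minimax {\sc scc} are
\[
\sigma_p(x)=\min_{y\ne x}|\{i\in H:x>_{p_i}y\}|,\qquad M(p)=\underset{x\in N}{\mathrm{argmax}}\ \sigma_p(x).
\]
Suppose that $M(p)\cap M(p^r)\ne\varnothing$. We say that $p$ shows the \emph{reversal bias of type 1} if $|M(p)|=|M(p^r)|=1$, \emph{of type 2} if $|M(p)|=1$, and \emph{of type 3} if $|M(p)|<n$. An alternative $x$ is a \emph{Condorcet loser} if every other alternative is preferred to $x$ by more than $h/2$ individuals.

From now on $p$ is uniformly random. We denote by $P_j=P_j(h,n)$ the probability that $p$ shows the bias of type $j$, and by $P_{CL}$ the probability that $M(p)$ contains a Condorcet loser. Clearly $P_1\le P_2\le P_3$.

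We generate $p$ from a family $U=(U_{x,i})_{x\in N,i\in H}$ of independent uniform variables on $(0,1)$, by letting $x>_{p_i}y$ when $U_{x,i}>U_{y,i}$. Equalities have probability zero and are ignored. We write $U_x=(U_{x,i})_{i\in H}$ and $U_K=(U_x)_{x\in K}$. The family $U^r=(1-U_{x,i})$ has the same distribution as $U$ and generates $p^r$.

Unless otherwise stated, limits are taken as $n\to\infty$, with $h=h(n)$. A quantity is \emph{negligible} if it is $O(n^{-C})$ for every $C$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $b_+=\max\{b,0\}$.

\section{The Minimax {\sc scc}}

We first record two necessary conditions for being selected.

\begin{proposition}\label{scores}
If $x\in M(p)$, then $\sigma_p(x)\ge1$. If $M(p)=\{x\}$, then $\sigma_p(x)\ge2$.
\end{proposition}

\begin{proof}
An alternative ranked first by somebody has positive score, which gives the first claim. If $M(p)=\{x\}$ and $\sigma_p(x)=1$, then all the other scores are zero. Everybody then ranks $x$ first, so $\sigma_p(x)=h\ge2$, a contradiction.
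\end{proof}

For every integer $a\ge2$, define
\[
\gamma_a=\frac1{a-1}\,\Gamma\Big(\frac1{a-1}\Big)^a,
\]
where $\Gamma$ is Euler's function. Our results can be stated together as follows.

\begin{theorem}\label{main}
Let $n\to\infty$.
\begin{itemize}
\item[(i)] If $h/\log n\to\infty$, then $P_j=n^{-41+o(1)}$ for all $j\in\{1,2,3\}$, and $P_{CL}=n^{-200/3+o(1)}$.
\item[(ii)] If $h\to\infty$ and $h/\log n\to0$, then $P_j=n^{-1+o(1)}$ for all $j\in\{1,2,3\}$.
\item[(iii)] If $h$ is fixed, $a=\lfloor h/2\rfloor$ and $b=\lceil h/2\rceil$, then
\begin{align*}
P_1&\sim(1+b-a)\binom ha\gamma_a\gamma_b\,n^{-1-\frac1{a-1}-\frac1{b-1}}&&\mbox{for }h\ge4,\\
P_2&\sim h\,\gamma_{h-1}\,n^{-1-\frac1{h-2}}&&\mbox{for }h\ge3,\\
P_3&\sim\binom{2h-2}{h-1}\frac{(\log n)^{h-2}}{(h-2)!\;n}&&\mbox{for }h\ge2.
\end{align*}
\end{itemize}
\end{theorem}

Parts (ii) and (iii) are proved in Section \ref{small}. Part (i) needs different tools and is proved in Section \ref{large}.

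\section{Small committees}\label{small}

In a small committee the bias can be caused by a single alternative, which some individuals rank very high and the others very low. We repeatedly use the inequality
\begin{equation}\label{exp}
e^{-r}\le r^{-\theta}\qquad(r>0,\ 0<\theta\le2).
\end{equation}

\begin{lemma}\label{high}
Let $l$ be an integer with $1\le l<h$, and let $\theta\in(0,2]$ be such that $\kappa=\theta(1-l/h)<1$. Then, for every $x\in N$,
\[
\PP(\sigma_p(x)>l)\le(n-1)^{-\theta}(1-\kappa)^{-h}.
\]
\end{lemma}

\begin{proof}
Condition on $U_x=\xi$ and put $\alpha=\prod_i(1-\xi_i)$. Consider the $h-l$ individuals with the largest values of $1-\xi_i$. A given $y\ne x$ is preferred to $x$ by all of them with probability at least $\alpha^{1-l/h}$, and in that case $\sigma_p(x)\le l$. By independence and \eqref{exp}, the conditional probability of $\sigma_p(x)>l$ is at most $(n-1)^{-\theta}\alpha^{-\kappa}$. It remains to integrate over $\xi$.
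\end{proof}

For $l\in\{1,2\}$ and $\xi\in(0,1)^h$, let $\alpha_l(\xi)$ be the probability that a uniform point of the cube lies below $\xi$ in fewer than $l$ coordinates. Thus
\begin{equation}\label{alpha}
\alpha_1(\xi)=\prod_i(1-\xi_i),\qquad\alpha_2(\xi)=\alpha_1(\xi)+\sum_k\xi_k\prod_{i\ne k}(1-\xi_i).
\end{equation}
For $l,l'\in\{1,2\}$ with $l+l'\le h$, put
\[
q(\xi)=\alpha_l(\xi)+\alpha_{l'}(1-\xi),\qquad I_{l,l'}(\lambda)=\int_{(0,1)^h}(1-q(\xi))^\lambda\,d\xi.
\]
The two terms of $q$ are probabilities of disjoint events. Conditioning on $U_x$, we therefore get
\begin{equation}\label{integral}
\PP\big(\sigma_p(x)\ge l,\ \sigma_{p^r}(x)\ge l'\big)=I_{l,l'}(n-1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Note that $C^h=n^{o(1)}$ for every constant $C>0$. Let $\theta\in(0,1)$. By Proposition \ref{scores}, \eqref{integral} and \eqref{exp},
\[
P_3\le nI_{1,1}(n-1)\le n(n-1)^{-2\theta}\Big(\int_0^1(r(1-r))^{-\theta}dr\Big)^h=n^{1-2\theta+o(1)}.
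\]
Letting $\theta\to1$ gives the upper bound.

For the lower bound, fix $\varepsilon\in(0,1/4)$ and put $a=\lfloor h/2\rfloor$, $l=\lfloor\varepsilon h\rfloor$ and $\tau=n^{-(1+\varepsilon)/(a-l)}$. Let $F_x$ be the event that $U_{x,i}>1-\tau$ for all $i\le a$ and $U_{x,i}<\tau$ for all $i>a$. Then
\[
\PP(F_x)=\tau^h=n^{-2(1+\varepsilon)/(1-2\varepsilon)+o(1)}.
\]
Given $F_x$, the inequality $\sigma_p(x)\le l$ requires some $U_y$, with $y\ne x$, to have at least $a-l$ coordinates above $1-\tau$. That has probability at most $n2^h\tau^{a-l}=o(1)$. The same bound holds for $\sigma_{p^r}(x)\le l$.

The restriction $p'$ of $p$ to $N\setminus\{x\}$ is independent of $F_x$. Apply Lemma \ref{high} to $p'$ and to its reversal with $\theta=1+\varepsilon$, so that $\kappa\to1-\varepsilon^2$. With probability $1-o(1)$, all the scores in those two profiles are at most $l$. Inserting $x$ cannot raise them. Hence, given $F_x$, we have $M(p)=M(p^r)=\{x\}$ with probability $1-o(1)$. Summing over $x$ gives $P_1\ge(1-o(1))n\tau^h$, and we let $\varepsilon\to0$.
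\end{proof}

For fixed $h$ we need the exact behaviour of $I_{l,l'}$. Define
\[
J_{a,1}(\lambda)=\frac{(\log\lambda)^{a-1}}{(a-1)!\,\lambda}\quad(a\ge1),\qquad J_{a,2}(\lambda)=\gamma_a\lambda^{-a/(a-1)}\quad(a\ge2).
\]

\begin{lemma}\label{corners}
Let $l,l'\in\{1,2\}$ and $h\ge l+l'$ be fixed. Then, as $\lambda\to\infty$,
\[
I_{l,l'}(\lambda)\sim\sum_{a=l}^{h-l'}\binom haJ_{a,l}(\lambda)J_{h-a,l'}(\lambda).
\]
\end{lemma}

\begin{proof}
Let $T_k$ be the elementary symmetric polynomial of degree $k$. We claim that, for all $a\ge l$ and $\delta>0$,
\begin{equation}\label{box}
\int_{(0,\delta)^a}\exp(-\lambda T_{a-l+1}(r))\,dr\sim J_{a,l}(\lambda).
\end{equation}
For $l=1$ this holds because a product of $a$ independent uniform variables on $(0,1)$ has density $(\log(1/w))^{a-1}/(a-1)!$. For $l=2$, scaling reduces \eqref{box} to the equality $\int_{(0,\infty)^a}\exp(-T_{a-1}(r))\,dr=\gamma_a$. That equality follows from the substitution $w_k=\prod_{i\ne k}r_i$. Indeed, in logarithmic coordinates the substitution is linear with determinant $\pm(a-1)$, and $\prod_ir_i=\prod_kw_k^{1/(a-1)}$.

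Now cut $(0,1)^h$ into $2^h$ cubes of side $1/2$, and consider one in which exactly $a$ coordinates exceed $1/2$. If $a<l$ or $h-a<l'$, then $q\ge2^{-h}$ on it, so its contribution is exponentially small. Otherwise, let $r$ list the distances from $1$ of those $a$ coordinates, let $r'$ list the other coordinates, and put
\[
T=T_{a-l+1}(r)+T_{h-a-l'+1}(r').
\]
By \eqref{alpha}, $q\ge2^{-h}T$ on the whole cube, and $q/T\to1$ as $(r,r')\to0$.

Given $\varepsilon\in(0,1)$, we can thus choose $\delta\in(0,1/2)$ such that $(1-q)^\lambda$ lies between $e^{-(1+\varepsilon)\lambda T}$ and $e^{-(1-\varepsilon)\lambda T}$ for $(r,r')\in(0,\delta)^h$. The rest of the cube contributes at most the difference between the integrals of $\exp(-2^{-h}\lambda T)$ over $(0,1/2)^h$ and over $(0,\delta)^h$. By \eqref{box}, that difference is $o(J_{a,l}(\lambda)J_{h-a,l'}(\lambda))$. Using \eqref{box} on $(0,\delta)^h$ and letting $\varepsilon\to0$, we find that the cube contributes $(1+o(1))J_{a,l}(\lambda)J_{h-a,l'}(\lambda)$.
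\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Let $(l,l')$ be $(2,2)$, $(2,1)$ or $(1,1)$ according as $j$ is $1$, $2$ or $3$. We show that $P_j\sim nI_{l,l'}(n-1)$. Let $F_x$ be the event in \eqref{integral}. By Proposition \ref{scores}, $P_j\le n\PP(F_x)$.

Let $p'$ be the restriction of $p$ to $N\setminus\{x\}$, and let $B_x$ be the event that $\sigma_{p'}(y)+\sigma_{(p')^r}(y)\ge2$ for some $y\ne x$. Lemma \ref{high}, with $1<\theta<h/(h-1)$, shows that a given score is at least $2$ with probability $o(1/n)$. Lemma \ref{corners} shows that both scores of a given alternative are positive with probability $o(1/n)$. Hence $\PP(B_x)\to0$. Since $B_x$ is independent of $U_x$,
\[
\PP(F_x\cap B_x\mid U_x)\le\PP(B_x)^{1/2}\,\PP(F_x\mid U_x)^{1/2}.
\]
Integrating and using Lemma \ref{corners}, we get
\[
\PP(F_x\cap B_x)\le\PP(B_x)^{1/2}I_{l,l'}\Big(\frac{n-1}2\Big)=o(\PP(F_x)).
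\]

On $F_x\setminus B_x$, every $y\ne x$ satisfies $\sigma_p(y)+\sigma_{p^r}(y)\le1$. Those events are therefore disjoint for different $x$, and they imply $x\in M(p)\cap M(p^r)$. They also imply $M(p)=\{x\}$ if $l=2$, and $M(p^r)=\{x\}$ if $l'=2$. Finally, they imply $M(p)\ne N$. Otherwise all the scores at $p$ would be positive, so no contest would be unanimous and all the scores at $p^r$ would be positive too. Hence $P_j\ge(1-o(1))n\PP(F_x)$.

It remains to evaluate the sum in Lemma \ref{corners}. For $j=1$, by the strict convexity of $a\mapsto1/(a-1)$, the dominant terms have $a\in\{\lfloor h/2\rfloor,\lceil h/2\rceil\}$. For $j=2$, the dominant term has $a=h-1$. For $j=3$, all the terms have the same order, and $\sum_a\binom ha\binom{h-2}{a-1}=\binom{2h-2}{h-1}$.
\end{proof}

\section{Proof of Theorem \ref{main}(i)}\label{large}

Throughout this section we assume that $h/\log n\to\infty$. Since $P_1\le P_2\le P_3$, it is enough to establish the next three propositions. They are proved in Sections \ref{lower-sec}, \ref{upper-sec} and \ref{loser-sec}.

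\begin{proposition}\label{lower}
$P_1\ge n^{-41+o(1)}$ and $P_{CL}\ge n^{-200/3+o(1)}$.
\end{proposition}

\begin{proposition}\label{upper}
$\PP(M(p)\cap M(p^r)\ne\varnothing)\le n^{-41+o(1)}$.
\end{proposition}

\begin{proposition}\label{loser}
$P_{CL}\le n^{-200/3+o(1)}$.
\end{proposition}

\subsection{Strengths and interactions}

Fix $\rho>0$ and put $L=(\frac43\rho h\log n)^{1/2}$. We will take $\rho$ slightly above $1$ for the lower bounds and slightly below $1$ for the upper bounds. Let $\psi(r)=1-2(r-\lfloor r\rfloor)$. For distinct $x,y\in N$, define the \emph{strength}, the \emph{interaction} and the \emph{margin} by
\[
u_x=\frac1L\sum_{i\in H}(2U_{x,i}-1),\qquad z_{xy}=\frac1L\sum_{i\in H}\psi(U_{x,i}-U_{y,i}),
\]
\[
m(x,y)=\frac1L\sum_{i\in H}\mathrm{sgn}(U_{x,i}-U_{y,i}).
\]
Since $\psi(r)=\mathrm{sgn}(r)-2r$ for $0<|r|<1$, we have $z_{yx}=-z_{xy}$ and
\begin{equation}\label{split}
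m(x,y)=u_x-u_y+z_{xy}.
\end{equation}
Let $d(x)=\max_{y\ne x}m(y,x)$ and $v(x)=\max_{y\ne x}m(x,y)$. Then $M(p)$ is the set of minimizers of $d$, and $M(p^r)$ is the set of minimizers of $v$. Replacing $U$ by $U^r$ changes the signs of $u$, $z$ and $m$, and exchanges $d$ and $v$.

Put $U_{0,i}=0$ for all $i$, so that $2U_{x,i}-1=\psi(U_{0,i}-U_{x,i})$. The function $\phi(b)=\int_0^1\psi(r)\psi(r+b)\,dr$ has period $1$ and mean zero, and $|\phi|\le1$. For $K\subseteq N$, we call $U_K$ \emph{regular} if, for all distinct $k,k'\in K\cup\{0\}$,
\[
\Big|\frac1h\sum_{i\in H}\phi(U_{k,i}-U_{k',i})\Big|\le\Big(\frac{\log n}h\Big)^{1/4}.
\]
By Hoeffding's inequality, each of these conditions fails with probability at most $2\exp(-\frac12\sqrt{h\log n})$. Hence, apart from an event of negligible probability, every $U_K$ is regular.

Given disjoint $S,K\subseteq N$ with $S\ne\varnothing$, enumerate their elements. Let $Z_{S,K}$ be the vector listing $u_y$ for $y\in S$, one interaction $z_{yw}$ for each unordered pair $\{y,w\}\subseteq S$, and $z_{yk}$ for $y\in S$ and $k\in K$. We write $Z_S$ for $Z_{S,\varnothing}$.

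\begin{lemma}\label{ldp}
Let $|S|$ and $|K|$ be fixed. Let $F$ be a nonempty closed set and $O$ a nonempty open set, neither depending on $n$. Then, uniformly over the regular values of $U_K$,
\begin{align*}
\PP(Z_{S,K}\in F\mid U_K)&\le n^{-2\rho\inf_{\zeta\in F}\|\zeta\|^2+o(1)},\\
\PP(Z_{S,K}\in O\mid U_K)&\ge n^{-2\rho\inf_{\zeta\in O}\|\zeta\|^2+o(1)}.
\end{align*}
\end{lemma}

\begin{proof}
We work conditionally on an arbitrary sequence of regular values of $U_K$, which gives the uniformity. We have $Z_{S,K}=L^{-1}\sum_iX_i$, where the vectors $X_i$ are independent. Each coordinate of $X_i$ has the form $\pm\psi(U_{y,i}-U_{w,i})$, with $y\in S$ and $w\in S\cup K\cup\{0\}$, and is uniform on $[-1,1]$.

Consider two different coordinates. If one of them involves an element of $S$ that the other does not, then they are independent. Otherwise they correspond to pairs $\{y,k\}$ and $\{y,k'\}$ with $k,k'\in K\cup\{0\}$, and their covariance is $\pm\phi(U_{k,i}-U_{k',i})$. By regularity, the average of the covariance matrices of the $X_i$ tends to one third of the identity matrix.

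Put $\tau=(\log n)/L$. Then $\tau\to0$ and $h\tau^2=3(\log n)/(4\rho)$. For every fixed vector $\theta$, Taylor's formula gives
\begin{align*}
\log\EE\,e^{(\log n)\langle\theta,Z_{S,K}\rangle}&=\frac{\tau^2}2\sum_i\EE\langle\theta,X_i\rangle^2+O(h\tau^3)\\
&=\Big(\frac{\|\theta\|^2}{8\rho}+o(1)\Big)\log n.
\end{align*}
We now use the G\"artner--Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) with speed $\log n$. It states that, when the normalized logarithmic moment generating functions converge to an everywhere finite and differentiable function, the large deviation bounds for closed and open sets hold, with the Legendre transform of that function as rate. Here the transform is $\zeta\mapsto2\rho\|\zeta\|^2$.
\end{proof}

Define the \emph{cost} of a nonempty set $S\subseteq N$ by
\[
c(S)=2\|Z_S\|^2-|S|.
\]
By Lemma \ref{ldp} and the union bound, for all $\rho<1$, $b>0$ and $R\in\mathbb N$,
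\begin{equation}\label{cost}
\PP\big(c(S)\ge b\mbox{ for some }S\mbox{ with }|S|\le R\big)\le n^{-\rho b+(1-\rho)R+o(1)}.
\end{equation}
We will obtain the upper bounds by showing that each paradox forces a set of bounded size and high cost.

\subsection{Typical profiles}

In this subsection and the next, $\rho\in(0.99,1)$. Put $D=\min_{y\in N}d(y)$. We call $U$ \emph{typical} if the following conditions hold.
\begin{itemize}
\item[(T1)] $d(x)>1-u_x$ for all $x\in N$.
\item[(T2)] At most $100$ alternatives have strength greater than $1$.
\item[(T3)] For every $a\in\{1/2,2/3\}$ with $D+a\ge1.01$,
\[
\sum_{k\in N}(u_k-D-a)_+^2\ge\frac12-a^2.
\]
\end{itemize}
The last condition is the essential one. It says that every alternative can suffer a heavy defeat only if some alternatives are exceptionally strong.

\begin{lemma}\label{typical}
$U$ is typical with probability $1-O(n^{-70})$.
\end{lemma}

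\begin{proof}
Given a regular $U_x$, the events $u_y+z_{yx}>1$, for $y\ne x$, are independent. By Lemma \ref{ldp}, each has probability at least $n^{-\rho+o(1)}$. The probability that none occurs is thus negligible, and (T1) follows from \eqref{split}. By the same lemma, (T2) fails with probability at most $n^{101(1-2\rho)+o(1)}=O(n^{-70})$.

We turn to (T3). Fix $a\in\{1/2,2/3\}$ and $K\subseteq N$ with $|K|\le100$. Take the vectors of $[0,\infty)^K$ having squared norm at most $1/2-a^2$, and round their coordinates up to a fine grid. Since $\rho<1$, the grid can be chosen, independently of $n$, so that each of the finitely many resulting vectors $\zeta$ satisfies
\[
\beta:=2\rho(a^2+\|\zeta\|^2)<1.
\]
Fix such a $\zeta$. Call $y\notin K$ a \emph{challenger} if $u_y>a$ and $z_{yk}>\zeta_k$ for all $k\in K$. Call it \emph{blocked} if some $w\notin K\cup\{y\}$ satisfies $u_w\le1$ and $u_w+z_{wy}\ge1.01$. We claim that an unblocked challenger exists, apart from an event of negligible probability.

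Condition on a regular $U_K$. The number of challengers is binomial, with mean at least $n^{1-\beta+o(1)}$. By Chernoff's bound, there is a deterministic integer $\nu=n^{1-\beta+o(1)}$ such that the probability of having fewer than $\nu$ challengers is negligible.

Let $Y$ be the number of blocked challengers, and fix $R\in\mathbb N$. Consider distinct $y_1,\ldots,y_R\notin K$ and alternatives $w_j\notin K\cup\{y_j\}$. Let $r$ be the number of distinct alternatives among the $w_j$ that lie outside $\{y_1,\ldots,y_R\}$. If each $y_j$ is a challenger blocked by $w_j$, then
\begin{equation}\label{blocked}
u_{y_j}\ge a,\quad z_{y_jk}\ge\zeta_k\ \ (k\in K),\quad u_{w_j}\le1,\quad u_{w_j}+z_{w_jy_j}\ge1.01
\end{equation}
for all $j$. These inequalities imply $z_{w_jy_j}\ge0.01$, so they can only hold if the unordered pairs $\{w_j,y_j\}$ are distinct.

Let $S$ consist of all the $y_j$ and $w_j$. We bound $2\rho\|Z_{S,K}\|^2$ from below on the closed set \eqref{blocked}. The coordinates $u_{y_j}$ and $z_{y_jk}$ contribute at least $R\beta$. For each of the $r$ additional alternatives $w$, choose one $j$ with $w_j=w$. The coordinates $u_w$ and $z_{wy_j}$ then contribute at least $\rho(1.01)^2>1+10^{-4}$. For each of the other $R-r$ indices $j$, the coordinate $z_{w_jy_j}$ contributes more than $10^{-4}$. The total is at least $R\beta+r+10^{-4}R$.

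There are finitely many patterns of coincidences among the $y_j$ and $w_j$, and each is realized in at most $n^{R+r}$ ways. Lemma \ref{ldp} thus gives
\[
\EE\Big[\binom YR\,\Big|\,U_K\Big]\le n^{R(1-\beta)-10^{-4}R+o(1)}.
\]
By Markov's inequality, $\PP(Y\ge\nu\mid U_K)\le n^{-10^{-4}R+o(1)}$. Since $R$ is arbitrary, the claim follows.

There are $O(n^{100})$ triples $(a,K,\zeta)$. We may therefore assume that each of them has an unblocked challenger, and that (T2) holds. Suppose that (T3) fails for $a$. Take $K=\{k:u_k>1\}$, and let $\zeta$ be obtained by rounding up the vector $((u_k-D-a)_+)_{k\in K}$. Let $y$ be an unblocked challenger. For $k\in K$, we have $m(k,y)<u_k-a-\zeta_k\le D$. For $w\notin K\cup\{y\}$, we have $m(w,y)<1.01-a\le D$. Hence $d(y)<D$, against the definition of $D$.
\end{proof}

\subsection{Defeat graphs and their properties}\label{graphs}

This subsection is deterministic. Let $U$ be typical, fix $x\in M(p)$, and put
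\[
t=u_x,\qquad s=1-t,\qquad N^+=\{y\in N\setminus\{x\}:u_y>0\}.
\]
By (T1), $D=d(x)>s$. For every $y\in N$, choose $f(y)\ne y$ with $m(f(y),y)\ge D$. If $D>0$, then $f(f(y))\ne y$. By \eqref{split}, for every $y\ne x$,
\begin{equation}\label{basic}
z_{xy}\ge u_y-t-D,\qquad z_{f(y)y}\ge D+u_y-u_{f(y)}.
\end{equation}

A \emph{defeat graph} is a pair $G=(W,A)$, where $W\subseteq N\setminus\{x\}$ may be empty, and $A$ is a set of arcs of the form $(f(y),y)$ with $y\in W\cap N^+$ and $f(y)\in W$. If $D\le0$, we require $A=\varnothing$. The \emph{weight} of $G$ is
\[
\omega(G)=2\sum_{y\in W\cap N^+}(u_y^2+z_{xy}^2)+\sum_{(w,y)\in A}\omega(w,y)-|W|,
\]
where
\[
\omega(w,y)=\begin{cases}2z_{wy}^2&\mbox{if }w\in N^+,\\ 2(u_y+D)^2-D^2&\mbox{if }w\notin N^+.\end{cases}
\]
The second formula allows us to add the weights coming from $p$ and $p^r$, even when the two graphs use the same contest.

\begin{lemma}\label{glue}
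Let $G=(W,A)$ be a defeat graph.
\begin{itemize}
\item[(i)] $c(W\cup\{x\})\ge2t^2-1+\omega(G)$.
\item[(ii)] Suppose also that $U^r$ is typical and $x\in M(p^r)$. Let $G'=(W',A')$ be a defeat graph for $U^r$ and $x$, of weight $\omega'(G')$. Then
\[
c(W\cup W'\cup\{x\})\ge2t^2-1+\omega(G)+\omega'(G').
\]
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ Different arcs of $G$ join different unordered pairs, none of which contains $x$. If $(w,y)\in A$ and $u_w\le0$, then $z_{wy}\ge u_y+D>0$. Thus $\omega(w,y)\le2z_{wy}^2$ for every arc, and the inequality follows.

$(ii)$ The first sum in $\omega(G)$ involves only alternatives of positive strength, and the first sum in $\omega'(G')$ only alternatives of negative strength. Moreover, $|W\cup W'|\le|W|+|W'|$. It remains to consider a pair joined by an arc in both graphs. In that case $(w,y)\in A$ and $(y,w)\in A'$, with $u_y>0>u_w$. Put $V=v(x)$ and $\mu=\max\{D,V\}$, and note that $D,V>0$. Since $m(w,y)\ge\mu$,
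\begin{align*}
2z_{wy}^2&\ge2(u_y+|u_w|+\mu)^2\\
&\ge(2u_y^2+4u_yD+D^2)+(2u_w^2+4|u_w|V+V^2).
\end{align*}
The last expression is the sum of the weights of the two arcs.
\end{proof}

\begin{lemma}\label{extend}
Let $D>0$ and let $G=(W,A)$ be a defeat graph.
\begin{itemize}
\item[(i)] If $y\in W\cap N^+$ and $f(y)\notin W\cup\{x\}$, then adding the vertex $f(y)$ and the arc $(f(y),y)$ changes the weight by at least $(u_y+D)^2-1$.
\item[(ii)] If $\varnothing\ne W\subseteq N^+$, $A=\varnothing$ and $f(W)\subseteq W$, then adding suitable arcs raises the weight by at least $6D^2$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ Let $w=f(y)$. If $w\in N^+$, then $2u_w^2+2z_{wy}^2\ge(u_w+z_{wy})^2\ge(u_y+D)^2$ by \eqref{basic}. Otherwise, $\omega(w,y)\ge(u_y+D)^2$ by definition.

$(ii)$ The arcs $(f(y),y)$, for $y\in W$, contain a cycle of some length $\ell\ge3$. By \eqref{basic}, the interactions along it add up to at least $\ell D$. Their squares thus add up to at least $\ell D^2$.
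\end{proof}

We come to the key estimate.

\begin{lemma}\label{key}
There is a defeat graph with at most $101$ vertices and weight at least $32s-11$.
\end{lemma}

\begin{proof}
If $s\le11/32$, take the empty graph. Otherwise, put $a=1/2$ if $s\ge0.51$, and $a=2/3$ if $s<0.51$. In both cases $D+a>1.01$. Let
\[
E=\{k\in N:u_k>D+a\},\qquad e_k=u_k-D-a\quad(k\in E).
\]
Since $t<1$, we have $E\subseteq N^+$. By (T2) and (T3), $1\le|E|\le100$ and
\begin{equation}\label{excess}
\sum_{k\in E}e_k^2\ge\frac12-a^2,\qquad\sum_{k\in E}e_k\ge\Big(\frac12-a^2\Big)^{1/2}.
\end{equation}
All the graphs below extend $(E,\varnothing)$ and have at most $\max\{|E|+1,3\}$ vertices.

\medskip

\emph{Assume first that $s\ge0.51$.} For $k\in E$ we have $u_k\ge s+\frac12+e_k$ and, by \eqref{basic}, $z_{xk}\ge s-\frac12+e_k>0$. Hence $(E,\varnothing)$ has weight at least
\begin{equation}\label{Sigma}
\Sigma:=\sum_{k\in E}4(s+e_k)^2\ge4|E|s^2+8s\sum_{k\in E}e_k+1\ge4|E|s^2+4s+1.
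\end{equation}

Suppose that $k\in E$ and $f(k)\notin E$, and let $0\le e\le\min\{e_k,\frac12\}$. We claim that there is a defeat graph with no arc inside $E$ and weight at least
\begin{equation}\label{exit}
\Sigma+g(e),\qquad\mbox{where }g(e)=\Big(2s+\frac12+e\Big)^2-1.
\end{equation}
If $f(k)\ne x$, this follows from Lemma \ref{extend}(i). If $f(k)=x$, then \eqref{basic} gives $z_{xk}\ge3s-\frac12+e_k$. That improves our estimate of the weight of $(E,\varnothing)$ by
\begin{equation}\label{byx}
8s\Big(2s-\frac12+e_k\Big),
\end{equation}
which is at least $(2s+\frac32+e)(2s-\frac12+e)=g(e)$.

There are now four cases. When $|E|=2$, we write $E=\{k,l\}$ with $e_k\ge e_l$.

\smallskip

\emph{Case 1: $|E|\ge3$.} Use \eqref{exit} with $e=0$ if $f(E)\not\subseteq E$, and Lemma \ref{extend}(ii) otherwise. Since $6s^2\ge4s^2+2s-\frac34=g(0)$, we obtain weight at least
\[
16s^2+6s+\tfrac14.
\]

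\emph{Case 2: $|E|=2$ and $f(k)=l$.} Then $f(l)\notin E$. Apply \eqref{exit} to $l$ with $e=0$, and add the arc $(l,k)$. By \eqref{basic}, that arc has weight at least $2(s+e_k-e_l)^2\ge2s^2+4s(e_k-e_l)$. The total is at least $14s^2+2s+\frac14+4s(3e_k+e_l)$. Since $e_k\ge e_l$, we have $(3e_k+e_l)^2\ge8(e_k^2+e_l^2)\ge2$. Thus $3e_k+e_l>\frac54$, and the weight is at least
\[
14s^2+7s+\tfrac14.
\]

\emph{Case 3: $|E|=2$ and $f(k)\notin E$.} Put $\delta=(\frac12-e_k)_+$. Since $e_k\ge1/\sqrt8$, we have $\delta<\frac15$. If $\delta>0$, then $e_l^2\ge\delta(1-\delta)\ge4\delta^2$. In any case $e_k+e_l\ge\frac12+\delta$, so $\Sigma\ge8s^2+4s+1+8s\delta$. Moreover, $g(\frac12-\delta)\ge4s^2+4s-(4s+2)\delta$. As $8s\ge4s+2$, \eqref{exit} gives weight at least
\[
12s^2+8s+1=32s-11+12(s-1)^2.
\]

\emph{Case 4: $E=\{k\}$.} Here $e_k\ge\frac12$, $u_k\ge D+1$ and $\Sigma\ge(2s+1)^2$. Let $y=f(k)$.

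If $y=x$, then \eqref{byx} gives weight at least $20s^2+4s+1$. Otherwise, add the vertex $y$ and the arc $(y,k)$. If $y\notin N^+$, the weight is at least
\[
(2s+1)^2+2(2D+1)^2-D^2-1\ge11s^2+12s+2.
\]
If $y\in N^+$ and $f(y)=x$, then \eqref{basic} gives $z_{yk}+z_{xy}\ge2D+u_k-t\ge4s$. The weight is then at least
\[
(2s+1)^2+16s^2-1=20s^2+4s.
\]
If $y\in N^+$ and $f(y)\ne x$, apply Lemma \ref{extend}(i) to $y$. Bounding each square by a tangent line, and using $z_{yk}+u_y\ge2s+1$, we obtain weight at least
\begin{align*}
&(2s+1)^2+2z_{yk}^2+2u_y^2+(u_y+D)^2-2\\
&\qquad\ge(12s-3)+(8z_{yk}-8)+(4u_y-2)+(4u_y+4D-4)-2\\
&\qquad\ge32s-11.
\end{align*}

To complete these four cases, subtract $32s-11$ from the bounds not yet compared with it. The differences are at least one of
\[
16s^2-26s+\tfrac{45}4,\quad14s^2-25s+\tfrac{45}4,\quad11s^2-20s+13,\quad20s^2-28s+11.
\]
These polynomials have discriminants $-44$, $-5$, $-172$ and $-96$, so they are positive.

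\medskip

\emph{Assume now that $11/32<s<0.51$.} Then $0<t<21/32$, so $2t^2<1$. We start from the estimate $\sum_{k\in E}(2u_k^2-1)$ for the weight of $(E,\varnothing)$, which ignores the terms $z_{xk}$.

If $k\in E$ and $f(k)\notin E$, we can gain at least $(u_k+D)^2-1$ over that estimate. For $f(k)\ne x$ this is Lemma \ref{extend}(i). For $f(k)=x$, put $b=u_k+D>t$ and use \eqref{basic} to get
\[
2z_{xk}^2\ge2(b-t)^2=b^2+(b-2t)^2-2t^2\ge b^2-1.
\]

If $E=\{k\}$, then $u_k\ge s+0.9$ by \eqref{excess}, and we obtain weight at least
\[
2(s+0.9)^2+(2s+0.9)^2-2=6s^2+7.2s+0.43.
\]
If $|E|\ge2$, then $s+\frac23>1$ and \eqref{excess} give
\[
\sum_{k\in E}(2u_k^2-1)\ge4\Big(s+\frac23\Big)^2-2+\frac4{\sqrt{18}}+\frac19\ge4\Big(s+\frac23\Big)^2-1.
\]
By the previous paragraph or by Lemma \ref{extend}(ii), we can gain at least the smaller of $(2s+\frac23)^2-1$ and $6s^2$, and both exceed $4s^2$. We thus obtain weight at least $8s^2+\frac{16}3s+\frac79$.

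Subtracting $32s-11$ from the two bounds leaves
\[
6s^2-24.8s+11.43\qquad\mbox{and}\qquad8s^2-\tfrac{80}3s+\tfrac{106}9.
\]
Both are decreasing on $[0,0.51]$ and exceed $1/4$ at $s=0.51$.
\end{proof}

\subsection{Proof of Proposition \ref{lower}}\label{lower-sec}

Fix $\rho\in(1,2)$ and put $\eta=1-\rho^{-1/4}$, so that $0<\eta<1/4$. Call $K\subseteq N$ \emph{quiet} if, for all $q\notin K$ and $k\in K$,
\[
|u_q|<\frac34\qquad\mbox{and}\qquad|m(q,k)+u_k|=|u_q+z_{qk}|<1-\eta.
\]
Let $|K|$ be fixed. By Lemma \ref{ldp}, given a regular $U_K$, the probability that $K$ is not quiet is at most $n^{1-9\rho/8+o(1)}+n^{1-\sqrt\rho+o(1)}=o(1)$. Consequently, if $O$ is a fixed open set and $\zeta$ belongs to its closure, then
\begin{equation}\label{plant}
\PP(Z_K\in O\mbox{ and }K\mbox{ is quiet})\ge n^{-2\rho\|\zeta\|^2+o(1)}.
\end{equation}

For the reversal bias, let $K=\{x,k,y,w,k',y',w'\}$ and define $\zeta$ by
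\[
\begin{array}{lllll}
u_k=2,&u_y=u_w=1,&z_{xk}=1,&z_{yk}=2,&z_{wy}=1,\\[1mm]
u_{k'}=-2,&u_{y'}=u_{w'}=-1,&z_{xk'}=-1,&z_{y'k'}=-2,&z_{w'y'}=-1,
\end{array}
\]
with $u_x$ and the interactions of all other pairs equal to zero. Then $\|\zeta\|^2=24$. By \eqref{split}, at $\zeta$ the six margins involving $x$ have absolute value $1$, and the six margins
\[
m(y,k),\quad m(k,w),\quad m(w,y),\quad m(k',y'),\quad m(y',w'),\quad m(w',k')
\]
equal $1$. Let $O$ be the set of vectors at which every strength differs from its value at $\zeta$ by less than $\eta$, the first six margins have absolute value below $1$, and the other six exceed $1$. That set is open. Its closure contains $\zeta$, because each margin can be adjusted through its own interaction.

Suppose that $Z_K\in O$ and $K$ is quiet. Every $q\notin K$ satisfies $|m(q,x)|<1$, $m(k,q)>1$ and $m(q,k')>1$. Every element of $K\setminus\{x\}$ lies on a cycle whose margins exceed $1$. Hence $d(x),v(x)<1$, while $d$ and $v$ exceed $1$ at every other alternative. Thus $M(p)=M(p^r)=\{x\}$.

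Moreover, $K$ consists of the winner and of the alternatives whose strength exceeds $3/4$ in absolute value. Choosing one labelling for each set $K$ of size seven, we therefore get $\binom n7$ disjoint events. By \eqref{plant}, $P_1\ge n^{7-48\rho+o(1)}$.

For the Condorcet loser, let $K=\{x,k,y,w\}$ and define $\zeta$ by
\[
\begin{array}{c}
u_x=-1,\quad u_k=3,\quad u_y=u_w=\frac43,\\[2mm]
z_{xk}=z_{wy}=2,\quad z_{yk}=\frac{11}3,\quad z_{xy}=z_{xw}=z_{kw}=\frac13.
\end{array}
\]
Then $\|\zeta\|^2=106/3$. At $\zeta$, the margins of $k$, $y$ and $w$ over $x$ equal $2$, and so do $m(y,k)$, $m(k,w)$ and $m(w,y)$. Define $O$ by the same condition on the strengths as before, and by requiring the first three margins to lie in $(0,2)$ and the other three to exceed $2$.

If $Z_K\in O$ and $K$ is quiet, then every $q\notin K$ satisfies $0<m(q,x)<2$ and $m(k,q)>2$. Hence $x$ is a Condorcet loser and $M(p)=\{x\}$. The events are again disjoint for different sets $K$, so $P_{CL}\ge n^{4-212\rho/3+o(1)}$.

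Letting $\rho\to1$ proves both bounds.\qed

\subsection{Proof of Proposition \ref{upper}}\label{upper-sec}

Fix $\rho\in(0.99,1)$. Suppose that $U$ and $U^r$ are typical and that $x\in M(p)\cap M(p^r)$. Put $t=u_x$. Lemma \ref{key} applies to $U$ with $s=1-t$, and to $U^r$ with $s=1+t$. By Lemma \ref{glue}(ii), there is a set $S$ with $|S|\le203$ and
\[
c(S)\ge2t^2-1+\big(32(1-t)-11\big)+\big(32(1+t)-11\big)=41+2t^2.
\]
By Lemma \ref{typical} and \eqref{cost},
\[
\PP(M(p)\cap M(p^r)\ne\varnothing)\le n^{-41\rho+203(1-\rho)+o(1)}+O(n^{-70}).
\]
The left side does not depend on $\rho$, so we conclude by letting $\rho\to1$.\qed

\subsection{Proof of Proposition \ref{loser}}\label{loser-sec}

Fix $\rho\in(0.99,1)$. Suppose that $U$ is typical and that $x\in M(p)$ is a Condorcet loser. Suppose also that $U^r$ is typical. As in Section \ref{upper-sec}, it is enough to find $S$ with $|S|\le102$ and $c(S)\ge200/3$.

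We use the notation of Section \ref{graphs}. Condition (T1) for $U^r$ gives $1+t<v(x)<0$. Thus $t<-1$ and $D>s>2$. Moreover, $f$ never takes the value $x$, and \eqref{basic} gives
\begin{equation}\label{basic2}
z_{xy}\ge u_y+1-D,\qquad z_{f(y)y}\ge D+u_y-u_{f(y)}\qquad(y\ne x).
\end{equation}
We go through the four cases in the proof of Lemma \ref{key}.

In Cases 1 and 2, the weight found there exceeds $70$, and Lemma \ref{glue}(i) applies.

In Case 3, let $y=f(k)$ and $S=\{x,k,l,y\}$. Since $e_k\ge1/\sqrt8>1/3$, \eqref{basic2} gives
\[
2u_y+z_{xy}+3z_{yk}\ge1+2D+3u_k\ge\frac{27}2.
\]
By the Cauchy--Schwarz inequality, $u_y^2+z_{xy}^2+z_{yk}^2\ge(27/2)^2/14>13$. By \eqref{Sigma}, $\Sigma\ge41$. Hence $c(S)\ge(2t^2-1)+\Sigma+26-1\ge67$.

In Case 4, we have $u_k\ge D+1>3$. Let $y=f(k)$, $w=f(y)$ and $q=f(w)$. The alternatives $x,k,y,w$ are distinct, and $q\notin\{x,y,w\}$. By \eqref{basic2},
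\begin{align*}
\Lambda&:=9u_k+6z_{xk}+11z_{yk}+4u_y+z_{xy}+6z_{wy}+4u_w+z_{xw}\\
&\ge26u_k+9D+8-u_w.
\end{align*}
The squares of the coefficients of $\Lambda$ add up to $308$. Let $S=\{x,k,y,w,q\}$.

If $q\ne k$, then $\Lambda+u_q+z_{qw}\ge26u_k+10D+8\ge106$. By the Cauchy--Schwarz inequality and $t^2>1$,
\[
c(S)\ge2\Big(1+\frac{106^2}{310}\Big)-5>69.
\]
If $q=k$, then $\Lambda+z_{kw}\ge25u_k+10D+8\ge103$, and in the same way
\[
c(S)\ge2\Big(1+\frac{103^2}{309}\Big)-4=\frac{200}3.
\]
This completes the proof.\qed

\vspace{7mm}

\noindent {\Large{\bf References}}
\vspace{2mm}

\noindent Belayadi, R., Mbih, B., 2021. Violations of reversal symmetry under simple and runoff scoring rules. In: Diss, M., Merlin, V. (Eds.), {\it Evaluating Voting Systems with Probability Models}. Springer.
\vspace{2mm}

\noindent Berchenko, Z., Liu, K., 2026. On the cardinality of the Smith set under impartial culture with many alternatives. arXiv:2610.03814.
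\vspace{2mm}

\noindent Brandt, F., Geist, C., Strobel, M., 2016. Analyzing the practical relevance of voting paradoxes via Ehrhart theory, computer simulations, and empirical data. Proceedings of the 15th International Conference on Autonomous Agents and Multiagent Systems, 385-393.
\vspace{2mm}

\noindent Bubboloni, D., Gori, M., 2016. On the reversal bias of the Minimax social choice correspondence. Mathematical Social Sciences 81, 53-61. arXiv:1508.05948.
\vspace{2mm}

\noindent Dembo, A., Zeitouni, O., 1998. {\it Large Deviations Techniques and Applications}, 2nd edition. Springer.
\vspace{2mm}

\noindent Harrison-Trainor, M., 2020. An analysis of random elections with large numbers of voters. arXiv:2009.02979.
\vspace{2mm}

\noindent Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Annals of Mathematical Statistics 19, 293-325.
\vspace{2mm}

\noindent May, R.M., 1971. Some mathematical remarks on the paradox of voting. Behavioral Science 16, 143-151.
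\vspace{2mm}

\noindent Saari, D.G., 1994. {\it Geometry of Voting}. Springer.
\vspace{2mm}

\noindent Saari, D.G., Barney, S., 2003. Consequences of reversing preferences. The Mathematical Intelligencer 25, 17-31.
\vspace{2mm}

\noindent Sauermann, L., 2022. On the probability of a Condorcet winner among a large number of alternatives. arXiv:2203.13713.
\vspace{2mm}

\noindent Winkler, P., 1985. Random orders. Order 1, 317-331.

\end{document}
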